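# One Batch per Product Term: Bayesian Optimization on Finite Branching and Nested Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization performs its evaluations one after another. We ask how much of this sequencing is needed. The objective is drawn from a known Gaussian prior with variances at most one, on a finite search space whose variables have $m$ levels in total. If the kernel is a sum of $h$ product kernels, then $h$ batches come within $\epsilon$ of the expected value attained by the best sequential policy with $n$ evaluations. They use $n^{O(h^2)}\exp\{O(h^2\log^2(mh/\epsilon))\}$ evaluations. The number of batches is optimal: for each fixed $h\ge2$, there are such kernels for which $h-1$ batches need a budget exponential in $m$ to match a polynomial sequential budget. Every positive semidefinite branching and nested kernel of Zhang et al. (2024), with its quantitative variables on grids, has $h=1$. When $h=1$, a design of $N$ points fixed in advance suffices, where $\sqrt{\log N}\le\sqrt{\log n}+O(\log(m/\epsilon))$. For fixed $\epsilon$, the order of the last term cannot be improved. The bounds count evaluations, not computing time.

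## 1 INTRODUCTION

Training runs are slow, but many can proceed at once. The duration of a hyperparameter search therefore depends on how often the experimenter must wait for results before choosing further settings. A fully sequential method waits after every run. A design fixed in advance waits once.

Zhang et al. (2024) proposed a Gaussian process (GP) model, called B&N, for search spaces in which a branching parameter, such as the network type, determines which nested parameters exist. In their experiments, sequential sampling converged faster than batch sampling. They left two questions for later study: how to choose the initial design, and how to choose the batch size. Both depend on a more basic question. What can sequential sampling achieve under this model that a few well-chosen batches cannot?

We compare batches with the Bayes-optimal sequential policy. In prior expectation, this policy is at least as good as any acquisition function, with any amount of lookahead. The answer depends on the algebraic form of the kernel, as Table 1 shows. Multiplying kernels over more variables does not increase the number of batches needed. Each added product term can require one more batch.

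**Table 1: Evaluations Needed To Match $n$ Sequential Evaluations, For Fixed Accuracy And Fixed $h$.**

| Kernel | Batches | Evaluations |
|---|---|---|
| One product term, including B&N | $1$ | $n\exp\{O(\sqrt{\log n}\,\log m+\log^2m)\}$ suffice |
| $h$ product terms | $h$ | $n^{O(1)}\exp\{O(\log^2m)\}$ suffice |
| $h\ge2$ product terms | $h-1$ | $e^{\Omega(m)}$ can be necessary for $n=m^{O(1)}$ |

The paper makes four contributions, all for known Gaussian priors on finite spaces.

1. We show that every positive semidefinite B&N kernel is the restriction of a single product kernel, with one extra level for each nested variable.
2. We prove that $h$ batches suffice for any sum of $h$ product kernels, at the cost shown in Table 1. The prior mean and the constraints on the search space are arbitrary, and no smoothness or stationarity is assumed.
3. We prove that $h-1$ batches can be exponentially more expensive.
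4. For one product term, we show that a fixed design of size $n^{1+o(1)}$ suffices when $\log n\gg\log^2m$, and we determine the worst-case order of the correction term.

## 2 BATCH OPTIMIZATION WITH BRANCHING AND NESTED PARAMETERS

### 2.1 Previous Work on Sequential and Batch Optimization

Let $f$ be a GP on a finite set $\mathcal X$. A procedure knows the prior, evaluates $f$ at points of $\mathcal X$, and recommends a point $\hat x$, which it need not have evaluated. It may be randomized.

Let $\mathcal V(n)$ be the supremum of $\mathbb Ef(\hat x)$ over sequential procedures with at most $n$ exact evaluations. Let $\mathcal V_\ell(N)$ be the supremum over procedures with at most $N$ evaluations in $\ell$ batches, each batch chosen from the results of earlier ones. Subtracting these values from $\mathbb E\max f$ gives the optimal Bayesian simple regrets.

For linear problems with Gaussian priors and a fixed number of observations, adaptive sampling does not help (Traub et al., 1988). Optimization is nonlinear, and adaptation helps greatly for Brownian motion as the accuracy tends to zero (Calvin et al., 2017). Convergence results such as those of Bull (2011) and Zhang et al. (2024) give worst-case rates for a fixed set of variables. Batch methods can retain the regret bounds of sequential methods (Desautels et al., 2014; Li and Scarlett, 2022; Ma et al., 2026), but those analyses do not compare with the Bayes-optimal policy for the given prior. Cauwet et al. (2020) study fully parallel hyperparameter search, and Cheon et al. (2026) study the size of the initial design. Addario-Berry and Maillard (2020) determine the value that efficient sequential search can reach in a hierarchical Gaussian field.

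Several ideas in our proofs have precedents.

- Lemma 3 is a relative of the blowing-up lemma (Ahlswede et al., 1976) and its versions for subspaces (Osborne and Winter, 2009; Beigi and Tomamichel, 2026). It uses polynomial filters, as in Kuwahara et al. (2017), and the entropy argument behind Shearer's inequality. We need its dependence on the number of variables to be only logarithmic.
- Lemma 1 combines greedy information gain (Srinivas et al., 2010) with barycentric spanners (Awerbuch and Kleinberg, 2008).
- The dichotomy in the proof of Theorem 2 resembles the sunflower argument of Erdős and Rado (1960).
- Theorem 4 combines a hierarchical field with pointer chasing (Nisan and Wigderson, 1993).

### 2.2 A Product Form for Branching and Nested Kernels

Let $\mathcal X$ be any nonempty subset of a product $\mathcal A_1\times\dots\times\mathcal A_p$ of finite sets. Put $m=\sum_i|\mathcal A_i|$, and assume $m\ge2$. The number of configurations, $L=|\mathcal X|\le e^m$, can be exponential in $m$.

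**Definition 1.** A kernel on $\mathcal X$ has *$h$ product terms* if
$$
K(x,x')=\sum_{j=1}^h\sigma_j(x)\sigma_j(x')\prod_{i=1}^pR_{ji}(x_i,x_i'),\qquad \sum_{j=1}^h\sigma_j(x)^2\le1,
$$
where each $R_{ji}$ is a positive semidefinite matrix on $\mathcal A_i$ with unit diagonal.

For example, a product kernel plus an independent effect for each configuration has two terms. So does the composite GP of Ba and Joseph (2012), after scaling.

In the B&N model, a setting consists of shared quantitative variables $w$, branching variables $z_1,\dots,z_q$, and the variables $v_{kj}$ nested in the selected level of each $z_k$. Its correlation is $R_\theta(w,w')\prod_kT_k$, where $R_\theta$ is a correlation kernel and
$$
T_k=\begin{cases}e^{-\gamma_k},&z_k\ne z_k',\\ \prod_j\exp\{-\phi^b_{kj}\,d(v_{kj},v'_{kj})\},&z_k=z_k'=b.\end{cases}\tag{1}
$$
Here $\phi^b_{kj}\ge0$. The distance $d(v,v')$ is $\mathbb 1\{v\ne v'\}$ for a qualitative variable and $|v-v'|$ for a variable ranging over a bounded interval.

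Treating $T_k$ as a single factor would make $m$ exponential in the number of nested variables. The following representation avoids this.

**Theorem 1.** *Suppose that the B&N kernel is positive semidefinite on the full parameter space. Give each nested variable an extra level $\bot$, which it takes when it is inactive. Then the kernel is the restriction, to the legal settings, of a product of correlation kernels. There is one factor for $w$, one for each branching variable, and one for each nested variable.*

**Remark 1.** Once the quantitative variables are placed on finite grids, the B&N kernel satisfies Definition 1 with $h=1$. The vector $w$ counts as one variable, or as separate coordinates if $R_\theta$ is itself a product. Grid sizes enter the upper bounds below only through $\log m$.

### 2.3 Comparison Results

Throughout, $C$ and $c$ are positive absolute constants whose values may change.

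**Theorem 2.** *Let $f$ be a GP on $\mathcal X$ with any mean and a kernel with $h$ product terms. For every $n\ge1$ and $\epsilon\in(0,1/2]$, there is an $N$ with*
$$
\log N\le Ch^2\left\{\log n+\log^2(mh/\epsilon)\right\}\qquad\text{and}\qquad \mathcal V_h(N)\ge\mathcal V(n)-\epsilon .
$$

**Theorem 3.** *If $h=1$ in Theorem 2, then $N$ can be chosen so that*
$$
\sqrt{\log N}\le\sqrt{\log n}+C\log(m/\epsilon).
$$

**Remark 2.** The batch procedures in both theorems keep their guarantees when each of their evaluations carries independent $N(0,1)$ noise. The sequential competitor still receives exact values.

The proofs rest on a property of product kernels: every value that a design predicts even faintly is predicted almost exactly by a slightly larger design. Consequently, each term of the kernel has one decisive moment in a sequential run. It is the first time the design says anything about that term at the point eventually recommended. The rest of the run can be simulated without evaluating $f$, and each decisive moment costs one batch. The main difficulty is that these moments are known only in hindsight.

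## 3 EXAMPLES SHOWING SHARPNESS

### 3.1 The Number of Batches

Consider a model with $h$ layers of additive nested effects. Write $x=(x^1,\dots,x^h)$ with $x^j\in\{-1,1\}^q$, and let
$$
f(x)=h^{-1/2}\sum_{j=1}^h g_{x^1\cdots x^{j-1}}(x^j).\tag{2}
$$
The $g_u$, one for each prefix $u$, are independent centered GPs with correlation
$$
\prod_{i=1}^q\frac{1+\theta z_iz_i'}{1+\theta},\qquad\theta=\frac1{9h^2q}.
$$
Equality of two prefixes is a product of coordinatewise indicators. Hence (2) has $h$ product terms, and $m=2hq$.

**Theorem 4.** *For the model (2) with $h\ge2$, there is $n\le(hq)^C$ such that*
$$
\mathcal V_{h-1}(N)\le\mathcal V_h(n)-\frac{\sqrt q}{16h^{3/2}}+1
\qquad\text{whenever}\qquad h(N+1)\le\exp\Big(\frac q{512h^4}\Big).
$$

Since $\mathcal V_h(n)\le\mathcal V(n)$, Theorem 2 fails with $h-1$ batches for every $h\ge2$.

### 3.2 The Size of a Single Batch

Take $q$ branching variables with $q$ levels each, no other variables, zero mean, and $\gamma_k=\log2$. This is a B&N model with $m=q^2$.

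**Theorem 5.** *For this model and all large $q$, there are $n$ and $N$ with*
$$
\sqrt{\log N}\ge\sqrt{\log n}+c\log m\qquad\text{and}\qquad\mathcal V_1(N)\le\mathcal V(n)-c\log m .
$$

Thus, for fixed $\epsilon$, the term $C\log(m/\epsilon)$ in Theorem 3 cannot be replaced by $o(\log m)$, even for B&N kernels.

## 4 CONCLUSIONS AND OPEN PROBLEMS

For known Gaussian priors on finite spaces, the worst-case number of batches needed to match optimal sequential search equals the number of product terms in the kernel, given the budget allowed in Theorem 2. Branching and nesting in the B&N form do not increase this number. Under that model, a suitable initial design followed by maximization of the posterior mean matches every sequential method, with the overhead of Theorem 3.

The bounds are informative when there are many variables, so that $\log L\gg\log^2m$. They do not predict performance at the budgets of a few dozen runs used by Zhang et al. (2024). Our procedures also depend on the prior, and we do not construct them efficiently. It remains open whether efficient procedures achieve the same guarantees, and whether $n^{1+o(1)}$ evaluations suffice in Theorem 2 for fixed $h\ge2$ and $\log n\gg\log^2m$.

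## A PROOFS

### A.1 Proof of Theorem 1

Fix $k$. Holding the other variables fixed shows that $T_k$ is positive semidefinite.

For the $j$th variable nested in level $b$, write $e^{-\phi d(v,v')}=\langle u_v,u_{v'}\rangle$ with unit vectors $u_v$. There is a probability measure $\lambda_{bj}$ for which $\int e^{-\phi d(v,v')}\lambda_{bj}(dv')$ equals a constant $c_{bj}>0$:

- For $g$ qualitative levels, the uniform measure gives $c_{bj}=e^{-\phi}+(1-e^{-\phi})/g$.
- On $[0,a]$, the measure $(\delta_0+\delta_a+\phi\,dv)/(2+\phi a)$ gives $c_{bj}=2/(2+\phi a)$.

Set $u_\bot=c_{bj}^{-1/2}\int u_v\,\lambda_{bj}(dv)$. This is a unit vector, and $\langle u_\bot,u_v\rangle=\sqrt{c_{bj}}$ for every $v$. These vectors define the factor for this nested variable.

Let $c_b=\prod_jc_{bj}$. Average $T_k$ against $\bigotimes_j\lambda_{bj}$ within each branch, as in the block averaging of Roustant et al. (2020). The resulting matrix is positive semidefinite, with diagonal entries $c_b$ and off-diagonal entries $e^{-\gamma_k}$. Hence
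$$
\Theta_{bb}=1,\qquad\Theta_{bb'}=e^{-\gamma_k}/\sqrt{c_bc_{b'}}\quad(b\ne b')
$$
defines a correlation matrix. Use it as the factor for $z_k$.

For two settings in the same branch, the inactive variables contribute $1$, and the product of the factors is the second line of (1). For branches $b\ne b'$, the product is $\Theta_{bb'}\sqrt{c_bc_{b'}}=e^{-\gamma_k}$. ∎

### A.2 Auxiliary Lemmas

Write each $R_{ji}$ as the Gram matrix of unit vectors $k^j_{i,a}$, $a\in\mathcal A_i$. Let $\mathcal H_j$ be the tensor product over $i$ of their spans, so that $\log\dim\mathcal H_j\le m$. With $k_x^j=\bigotimes_ik^j_{i,x_i}$,
$$
f(x)=\mu(x)+\sum_j\sigma_j(x)\langle Z_j,k_x^j\rangle,
$$
where the $Z_j$ are independent standard Gaussian vectors in $\mathcal H_j$. In particular,
$$
f(x)=\mu(x)+\langle Z,u_x\rangle,\qquad\|u_x\|\le1,\tag{3}
$$
for a standard Gaussian vector $Z$. We write $P_V$ for the orthogonal projection onto $V$.

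We use three standard facts. For the first two, see Boucheron et al. (2013).

**(G1)** If $\mathbb Ee^{\lambda Y_i}\le e^{\lambda^2v/2}$ for all $\lambda$ and $i\le s$, then $\mathbb E\max_iY_i\le\sqrt{2v\log s}$.

**(G2)** Let $Y$ be the maximum of finitely many jointly Gaussian variables with variances at most $v$. Then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2v/2}$. If $\mathbb P(Y\ge y)\le\kappa\le1/2$, Gaussian isoperimetry gives $\mathbb P(Y\ge y+s)\le\kappa e^{-s^2/(2v)}$ for $s\ge0$.

**(G3)** Observe linear functionals of $Z$ adaptively up to a bounded stopping time, and let $V$ be their span. Given the observations, $(I-P_V)Z$ is standard Gaussian on $V^\perp$. Moreover, for fixed $u$,
$$
\mathbb P\big(|\langle Z,P_Vu\rangle|>s,\ \|P_Vu\|\le\eta\big)\le2e^{-s^2/(2\eta^2)}.
$$
The bound holds because $\exp\{\lambda\langle Z,P_{V_t}u\rangle-\lambda^2\|P_{V_t}u\|^2/2\}$ is a martingale, where $V_t$ is the span at time $t$.

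We also use Slepian's (1962) inequality: among Gaussian vectors with given means and variances, smaller covariances give a stochastically larger maximum.

The first two lemmas hold for every field of the form (3).

**Lemma 1.** *Let $\dim U\le s$, where $s\ge1$, and let $\eta\in(0,1]$. There is a list $W$ of at most $Cs\eta^{-2}\log(2s/\eta)$ points whose evaluations $y_W$, with independent $N(0,1)$ noise, satisfy*
$$
\operatorname{Var}(f(x)\mid y_W)-\operatorname{Var}(f(x)\mid y_W,P_UZ)\le\eta^2\quad\text{for all }x.\tag{4}
$$

*Proof.* Let $a_x=P_Uu_x$. Choose $W_0$ to index a basis of maximal volume among these vectors. By Cramer's rule, every $a_x$ is a combination of this basis with coefficients in $[-1,1]$. Hence $a_xa_x^T\preceq s\Sigma$, where $\Sigma=\sum_{w\in W_0}a_wa_w^T$.

Let $\mathcal I(W)$ be the mutual information between $P_UZ$ and $y_W$. Given $P_UZ$, the covariance of $y_W$ lies between $I$ and $(1+|W|)I$. Therefore
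$$
\mathcal I(W_0)\ge\tfrac12\log\det\Big(I+\frac\Sigma{1+s}\Big),\qquad
\mathcal I(W)\le\tfrac12\log\det(I+|W|s\Sigma).
$$
For nonempty $W$, it follows that $\mathcal I(W)-\mathcal I(W_0)\le\frac s2\log(2|W|s^2)$.

Starting from $W_0$, append a point that violates (4) for as long as one exists. If $v$ and $v'$ are its two variances in (4), the information increases by
$$
\tfrac12\log\frac{1+v}{1+v'}\ge\tfrac12\log(1+\eta^2/2)\ge\eta^2/5.
$$
Thus $(|W|-s)\eta^2/5\le\frac s2\log(2|W|s^2)$ after each step, which gives the bound. ∎

A *linear procedure* observes, in each round, the projection of $Z$ onto a subspace chosen from the earlier observations.

**Lemma 2.** *Consider an $\ell$-round linear procedure whose subspaces have dimension at most $s$. There is an $\ell$-batch procedure, with at most $Cs\eta^{-2}\log(2s/\eta)$ noisy evaluations per batch, whose expected value is smaller by at most $\ell\eta\sqrt{2\log L}$.*

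*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Let $\vartheta=P_UZ$ be the first observation. Evaluate the list $W$ of Lemma 1, and condition on $y_W$.

The residual $Z''=Z-\mathbb E[Z\mid y_W,\vartheta]$ is independent of $\vartheta$. Write
$$
f(x)=\mathbb E[f(x)\mid y_W]+g(x)+\langle Z'',u_x\rangle .
$$
Here $g$ is a centered Gaussian field determined by $\vartheta$, and its variances are at most $\eta^2$ by (4).

The original recommendation $\hat x$ is computed from $\vartheta$ and $\ell-1$ rounds of linear observations of $Z''$. Run the same computation with an independent draw from the posterior of $\vartheta$, and call the result $x^*$. Then $(x^*,Z'')$ has the law of $(\hat x,Z'')$, and $x^*$ is independent of $g$. The loss is therefore $\mathbb Eg(\hat x)\le\eta\sqrt{2\log L}$.

The posterior field again has the form (3), and $x^*$ comes from an $(\ell-1)$-round linear procedure for it. Apply the induction hypothesis. ∎

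Now fix $\eta\in(0,1/4]$. For $D\subset\mathcal X$, let $V_j(D)=\operatorname{span}\{k_z^j:z\in D\}$. We say that

- $D$ *touches* $(x,j)$ if $\|P_{V_j(D)}k_x^j\|>\eta$;
- $D$ *resolves* $(x,j)$ if $\operatorname{dist}(k_x^j,V_j(D))\le\eta$.

Both properties persist when $D$ is enlarged.

**Lemma 3.** *Every nonempty $D\subset\mathcal X$ has a superset $D^+\subset\mathcal X$ that resolves every pair touched by $D$. Its size is at most $\Xi(|D|)$, where*
$$
\sqrt{\log\Xi(s)}=\sqrt{\log s}+C\log(mh/\eta).
$$

*Proof.* We treat one term and drop the index $j$. Fix $\alpha\in(0,1)$, and put $d=\lceil\log(2m/\eta^4)/(1-\alpha)\rceil$.

*Step 1: a polynomial.* With $a=\sqrt\alpha$, consider
$$
\Phi(z)=1-a^{d+1}\Big(\frac{a-z}{1-az}\Big)^{d+1}.
$$
This function vanishes at infinity. Its only pole is at $1/a$ and has order $d+1$. Its Taylor coefficients are therefore $\pi(r)a^r$ for a polynomial $\pi$ of degree at most $d$. Since $|\Phi-1|=a^{d+1}$ on the unit circle, Parseval's identity gives
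$$
\sum_{r\ge0}\alpha^r\big(\pi(r)-\mathbb 1\{r=0\}\big)^2=\alpha^{d+1}.\tag{5}
$$

*Step 2: a random subset of the variables.* Let $J$ contain each $i\le p$ independently with probability $\alpha$, and put $k_{z,J}=\bigotimes_{i\in J}k_{i,z_i}$. Let $U_J$ be spanned by the $k_{z,J}$ for which $z\in\prod_i\mathcal A_i$ differs from a point of $D$ in at most $d$ coordinates. Then $\dim U_J\le|D|(m+1)^d$.

Let $x$ be touched by $D$. Choose $\varphi\in V(D)$ with $\langle\varphi,k_x\rangle=1$ and $\|\varphi\|\le1/\eta$. Let $Q_i$ project factor $i$ onto the orthogonal complement of $k_{i,x_i}$. Decompose $\varphi$ orthogonally as $\sum_E\varphi_E$, where
$$
\varphi_E=\prod_{i\in E}Q_i\prod_{i\notin E}(I-Q_i)\,\varphi .
$$
In particular, $\varphi_\emptyset=k_x$.

Contract $\varphi$ with $k_{i,x_i}$ in every factor $i\notin J$, and call the result $\psi$. The contraction annihilates $\varphi_E$ unless $E\subset J$, and it is isometric on the span of the surviving parts. Since $\varphi$ is a combination of product vectors, $\psi$ lies in the span of the $k_{z,J}$, $z\in D$.

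Each application of $Q=\sum_{i\in J}Q_i$ changes one factor at a time, so $\pi(Q)\psi\in U_J$. Also, $Q$ multiplies the part indexed by $E$ by $|E|$. Hence (5) gives
$$
\mathbb E_J\operatorname{dist}(k_{x,J},U_J)^2
\le\sum_E\alpha^{|E|}\big(\pi(|E|)-\mathbb 1\{E=\emptyset\}\big)^2\|\varphi_E\|^2
\le\frac{\alpha^{d+1}}{\eta^2}\le\frac{\eta^2}{2m}.\tag{6}
$$

*Step 3: all the variables.* Let $G=\mathbb E_J[(I-P_{U_J})\otimes I_{J^c}]$, and let $U$ be spanned by the eigenvectors of $G$ with eigenvalues at most $1/m$. The left side of (6) equals $\langle k_x,Gk_x\rangle$. Therefore $\operatorname{dist}(k_x,U)^2\le\eta^2/2$ for every touched $x$.

To bound $\dim U$, let $\omega=P_U/\dim U$. Let $\omega_J$ be its partial trace over the factors outside $J$, and put $H(J)=-\operatorname{tr}\omega_J\log\omega_J$. Strong subadditivity (Lieb and Ruskai, 1973) states that $H$ is submodular. With $[i]=\{1,\dots,i\}$, it gives
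$$
H(J)\ge\sum_{i\in J}\{H([i])-H([i-1])\}.
$$
Taking expectations yields $\mathbb EH(J)\ge\alpha H([p])=\alpha\log\dim U$.

On the other hand, $e_J=\operatorname{tr}\omega_J(I-P_{U_J})$ satisfies $\mathbb Ee_J=\operatorname{tr}\omega G\le1/m$. Deleting the off-diagonal blocks between $U_J$ and $U_J^\perp$ cannot decrease entropy, so
$$
H(J)\le\log2+\log\dim U_J+me_J.
$$
Together these give $\alpha\log\dim U\le\log|D|+d\log(m+1)+2$. With $b=C\log^2(m/\eta)$,
$$
\log\dim U\le\frac{\log|D|+b}{\alpha}+\frac b{1-\alpha}.
$$
Optimizing $\alpha$ gives $\sqrt{\log\dim U}\le\sqrt{\log|D|}+2\sqrt b$.

*Step 4: a set of points.* Apply Lemma 1 to the field $\langle Z,k_x\rangle$ and the subspace $U$, with accuracy $\eta/\sqrt2$. Every touched $x$ then has variance at most $\eta^2$ given the noisy values on $W$, and so also given the exact values. Thus $W$ resolves it.

Let $D^+$ be the union of $D$ and these lists for the $h$ terms. Since $\log\dim U\le m$, this step costs a factor of at most $(mh/\eta)^C$. ∎

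We fix one choice of $D^+$ for each $D$, and set $\emptyset^+=\emptyset$.

To *probe* $x$ is to observe $\langle Z_j,k^j_x\rangle$ for every $j$. For a probing procedure, let $F$ be the maximum of $f(x)$ over those $x$ for which the final probed set resolves all $h$ pairs $(x,j)$. If there are none, set $F=-\infty$.

Put $\Lambda=\log(mh/\epsilon)$. A parameter is *small* if it equals $e^{-C\Lambda}$ for a sufficiently large absolute constant $C$. We first choose a small $\delta$, and we choose the small parameter $\eta$ last. Thus $\sqrt{\log\Xi(s)}\le\sqrt{\log s}+C\Lambda$.

**Lemma 4.** *Let $\hat x$ be the recommendation of a sequential procedure, and let $1\le\ell\le h$. Suppose that for each $y$ some $\ell$-round procedure with at most $s\ge1$ probes satisfies*
$$
\mathbb P(F\ge y-3\epsilon)\ge\mathbb P(f(\hat x)\ge y)-2h\delta.\tag{7}
$$
*Then some $\ell$-batch procedure with at most $se^{C\Lambda}$ noisy evaluations has expected value at least $\mathbb Ef(\hat x)-7\epsilon$.*

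*Proof.* Shift the mean so that $\max\mu=\mu(x_0)=0$. For $r=C\sqrt{m+\log(1/\epsilon)}$, Gaussian tails give
$$
\mathbb E(\max f-r)_++\mathbb E(-r-f(x_0))_+\le\epsilon .
$$
Probe $x_0$, and run in parallel the procedures for all multiples $y$ of $\epsilon$ in $[-r-\epsilon,r]$. The combined procedure has $F\ge f(x_0)$ and
$$
\mathbb P(F+4\epsilon\ge y)\ge\mathbb P(f(\hat x)\ge y)-2h\delta\qquad(|y|\le r).
$$
Integrating over $y$ gives $\mathbb EF\ge\mathbb Ef(\hat x)-5\epsilon-4rh\delta\ge\mathbb Ef(\hat x)-6\epsilon$.

Fully resolved points have posterior variance at most $\eta^2$. By (G1), recommending the largest posterior mean therefore has expected value at least $\mathbb EF-\eta\sqrt{2m}$. This is a linear procedure in a space of dimension at most $he^m$. Lemma 2 converts it to noisy evaluations, with the stated budget and a further loss of $h\eta\sqrt{2m}$. The last two losses total at most $\epsilon$. ∎

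In the next two proofs, we fix a sequential procedure and verify (7). Replacing $\epsilon$ by $\epsilon/7$ then gives the theorems and Remark 2.

If $n\ge L$, we simply probe all of $\mathcal X$. Otherwise, we fix the procedure's random seed without lowering its expected value, and append its recommendation as a final query. After increasing $n$ by one, it is deterministic with queries $x_1,\dots,x_n=\hat x$, where $2\le n\le L$. The set $D_t=\{x_1,\dots,x_t\}$ is determined by the probes at $x_1,\dots,x_{t-1}$.

### A.3 Proof of Theorem 2

Fix $y$. For a set $S$ that has been probed, let $\mathbb P_S$ be the conditional law given the results. Let $\mathcal X_\ell(S)$ be the set of $x$ for which at most $\ell$ of the pairs $(x,j)$ are unresolved by $S$. We prove by induction on $\ell$ that $\ell$ further rounds of probes can achieve
$$
\mathbb P_S(F\ge y-\epsilon)\ge\mathbb P_S\big(f(\hat x)\ge y,\ \hat x\in\mathcal X_\ell(S)\big)-2\ell\delta.\tag{8}
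$$
The case $\ell=0$ is immediate. The case $\ell=h$, $S=\emptyset$ gives (7).

Let $\ell\ge1$. Define the *type* $\mathbf t\in\{0,\dots,n\}^h$ of a sequential run as follows. If $S$ resolves $(\hat x,j)$, set $t_j=0$. Otherwise call $j$ *active*, and let $t_j$ be the first $t\ge1$ for which $S\cup D_t$ touches $(\hat x,j)$. Such a time exists because $\hat x\in D_n$.

Consider the types with exactly $\ell$ active indices. For such a type and a set $T\subset\mathcal X$, let $p_{\mathbf t}(T)$ be the $\mathbb P_S$-probability of the event
$$
f(\hat x)\ge y,\quad\text{the type is }\mathbf t,\quad S\cup T\text{ touches no }(\hat x,j)\text{ with }j\text{ active}.\tag{9}
$$
Put
$$
\rho=\frac\delta{(n+1)^h},\qquad M=\lceil\rho^{-1}\log(1/\delta)\rceil,\qquad s=Mh\,\Xi(|S|+n).
$$

**Case 1: every such type has a set $T_{\mathbf t}$ with $|T_{\mathbf t}|\le s$ and $p_{\mathbf t}(T_{\mathbf t})<\rho$.**

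Use one round to probe $S'=(S\cup\bigcup_{\mathbf t}T_{\mathbf t})^+$. The events (9) for the pairs $(\mathbf t,T_{\mathbf t})$ have total probability at most $\delta$. Outside them, a run with $f(\hat x)\ge y$ and $\ell$ active indices has an active pair that is touched by $S\cup T_{\mathbf t}$, and hence resolved by $S'$. Therefore
$$
\mathbb P_S\big(f(\hat x)\ge y,\ \hat x\in\mathcal X_{\ell-1}(S')\big)\ge\mathbb P_S\big(f(\hat x)\ge y,\ \hat x\in\mathcal X_\ell(S)\big)-\delta .
$$
Apply the induction hypothesis to $S'$ and average over the new observations. This proves (8).

**Case 2: some such type $\mathbf t$ has $p_{\mathbf t}(T)\ge\rho$ for all $|T|\le s$.**

We construct a procedure with $\mathbb P_S(F\ge y-\epsilon)\ge1-2\delta$. It begins by drawing $M$ independent samples $Z^1,\dots,Z^M$ from $\mathbb P_S$, independently of the true $Z$. It then uses one round for each active $j$, in nondecreasing order of $t_j$, to insert part of the true $Z_j$ into every sample.

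*The round for $j$.* Simulate the sequential procedure on each current sample $Z^r$, obtaining query sets $D^r_t$. Probe all the sets $S_r^j=(S\cup D^r_{t_j})^+$. Define
$$
A_r=V_j(S\cup D^r_{t_j-1}),\qquad E_r=V_j(S_r^j)\ominus A_r,\qquad G_r=V_j(S\cup S_1^j\cup\dots\cup S^j_{r-1}).
$$
Draw fresh standard Gaussian vectors $Y_r$. In sample $r$, replace $P_{E_r}Z^r_j$ by
$$
P_{E_r}\big\{(P_{G_{r+1}}-P_{G_r})Z_j+P_{G_r}Y_r\big\}.\tag{10}
$$
This vector can be computed from the probes.

*The samples remain independent with law $\mathbb P_S$.* Before this round, the samples are independent of $Z_j$, because earlier rounds used only other terms. The spaces $G_{r+1}\ominus G_r$ are orthogonal to one another and to $V_j(S)$. So, given the current samples, the vectors in braces in (10) are independent standard Gaussians on the spaces $G_{r+1}\supset E_r$. The replacements are therefore independent standard Gaussians on the $E_r$.

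Now condition only on the first $t_j-1$ probes of each simulated run. These determine all the subspaces above. By (G3), the vectors being replaced are also independent standard Gaussians on the $E_r$, independent of the remaining coordinates of the samples. Hence the replacement preserves the joint law of the samples.

Since $E_r\perp A_r$, the replacement also preserves the first $t_j$ query points of each run. Later rounds preserve these points too, and do not alter $Z_j^r$. In particular, $S_r^j$ is a function of the final sample $Z^r$.

*Some simulated run succeeds.* Let $T_r$ be the union of the $S_{r'}^j$ over $r'<r$ and active $j$. Then $|T_r|\le s$. Given the final $Z^1,\dots,Z^{r-1}$, the run on the final $Z^r$ satisfies (9) with $T=T_r$ with probability at least $\rho$. So, with probability at least $1-\delta$, some run $r$ satisfies it.

Let $x$ be the recommendation of that run. For each active $j$, the vector $k=k_x^j$ and the subspaces from the round for $j$ satisfy
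$$
\|P_{A_r}k\|\le\eta,\qquad\operatorname{dist}(k,V_j(S_r^j))\le\eta,\qquad\|P_{G_r}k\|\le\eta.\tag{11}
$$
The third bound follows from (9). The second follows from the definitions of $t_j$ and $S_r^j$. The first follows from the minimality of $t_j$, or from the third bound if $t_j=1$. In particular, the probed set resolves all $h$ pairs of $x$.

*Its simulated value is close to its true value.* Suppose that (11) holds, and put $e=P_{E_r}k$. Then $\|k-e\|\le2\eta$ and $\|P_{G_r}e\|\le3\eta$. Write $\widetilde Z_j^r$ for the sample before the replacement, and use a bar for projection onto $V_j(S)^\perp$. The samples agree with $Z_j$ on $V_j(S)$, and $P_{G_r}e\perp V_j(S)$. Hence (10) gives
$$
\langle Z^r_j-Z_j,k\rangle
=\big\langle\overline{\widetilde Z_j^r},\,k-e\big\rangle-\langle\overline{Z_j},k-e\rangle+\langle Y_r,P_{G_r}e\rangle-\langle\overline{Z_j},P_{G_r}e\rangle .
$$
Split the first term using $k-e=P_{A_r}k+(I-P_{V_j(S_r^j)})k$. For fixed $x,r,j$, both parts are controlled by (G3). The other three terms are centered Gaussians given the samples before the round. So each of the five terms exceeds $\epsilon/(5h)$ in absolute value, jointly with (11), with probability at most $2\exp\{-\epsilon^2/(450h^2\eta^2)\}$.

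For inactive $j$ and fixed $x$ with $(x,j)$ resolved by $S$, the difference $\langle Z_j^r-Z_j,k_x^j\rangle$ is a centered Gaussian with variance at most $2\eta^2$.

A union bound over $x,r,j$ shows that the simulated and true values of a successful recommendation differ by at most $\epsilon$, except with probability
$$
10LMh\exp\{-\epsilon^2/(450h^2\eta^2)\}.
$$
Since $n\le L\le e^m$, we have $\log(LM)\le C(hm+\Lambda)$. This probability is therefore at most $\delta$ for small $\eta$, which proves (8) in Case 2.

**The number of probes.** Each step of the induction enlarges the bound on the size of the probed set by at most two applications of $\Xi$ and two multiplications by $e^{C(h\log n+\Lambda)}$. There are at most $h$ steps. Since $\sqrt{(a+b)^2+v}\le\sqrt{a^2+v}+b$ for $a,b,v\ge0$, performing all the multiplications first gives an upper bound. The total number $s_*$ of probes therefore satisfies
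$$
\sqrt{\log s_*}\le\sqrt{Ch(h\log n+\Lambda)}+Ch\Lambda .
$$
Lemma 4 completes the proof. ∎

### A.4 Proof of Theorem 3

Here $h=1$, and we drop the index $j$. Call $x$ and $x'$ *near* if $|\langle k_x,k_{x'}\rangle|>2\eta$. Let $\mathcal N(B)\supset B$ be the set of points near a point of $B$, and put $\mathcal N_2(x)=\mathcal N(\mathcal N(\{x\}))$. Let $\mathcal T(D)$ be the set of points touched by $D$.

If $D^+$ resolves $x$ and $x'$ is near $x$, then $|\langle P_{V(D^+)}k_x,k_{x'}\rangle|>\eta$. Hence
$$
\mathcal N(\mathcal T(D))\subset\mathcal T(D^+).\tag{12}
$$
Call $B$ *admissible* if $B\subset\mathcal T(D)$ for some $D$ with $|D|\le\Xi(\Xi(n))$.

Fix $y$ and a small $\kappa$, chosen after $\delta$ and before $\eta$. Put $M=\lceil\kappa^{-1}\log(1/\delta)\rceil$. Choose admissible sets $B_1,B_2,\dots$ such that $\mathbb P(\max_{B_i}f\ge y)\ge\kappa$ and no point of $B_i$ is near a point of an earlier set. Stop after $M$ sets, or when no further choice is possible.

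Let $\mathcal X_0=\mathcal N(\bigcup_iB_i)$. By (12) and Lemma 3, a fixed set of at most $M\,\Xi^{\circ4}(n)$ points resolves all of $\mathcal X_0$. Probe this set. We show that
$$
\mathbb P(F\ge y-\epsilon)\ge\mathbb P(f(\hat x)\ge y+2\epsilon)-2\delta.\tag{13}
$$
This is (7) with a shifted threshold. Since $\sqrt{\log(M\,\Xi^{\circ4}(n))}\le\sqrt{\log n}+C\Lambda$, Lemma 4 then gives the theorem.

**Case 1: $M$ sets were chosen.**

Let $f^{(1)},\dots,f^{(M)}$ be copies of $f$ and let $\xi_0,\dots,\xi_M$ be standard Gaussians, all independent of one another and of $f$. For $x\in B_i$, compare the fields
$$
f(x)+\sqrt{2\eta}\,\xi_i\qquad\text{and}\qquad f^{(i)}(x)+\sqrt{2\eta}\,\xi_0 .
$$
They have the same means and the same covariances within each $B_i$. Between different sets, the covariances of the first are no larger. Slepian's inequality gives
$$
\mathbb P(F\ge y-\epsilon)\ge1-(1-\kappa)^M-(M+1)e^{-\epsilon^2/(16\eta)}\ge1-2\delta .
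$$

**Case 2: the construction stopped earlier.**

Every admissible $B$ disjoint from $\mathcal X_0$ now satisfies
$$
\mathbb P(\max\nolimits_Bf\ge y)<\kappa.\tag{14}
$$
Since $F\ge f(\hat x)$ when $\hat x\in\mathcal X_0$, it suffices to prove that
$$
\mathbb P(\hat x\notin\mathcal X_0,\ f(\hat x)\ge y+2\epsilon)\le\delta.\tag{15}
$$

Let $\tau(x)$ be the first time $t$ at which $D_t$ touches a point of $\mathcal N_2(x)$. Put $B=\{x\notin\mathcal X_0:\tau(x)\le n\}$. By (12), $B\subset\mathcal T(D_n^{++})$, so this random set is admissible. It contains $\hat x$ whenever $\hat x\notin\mathcal X_0$.

Order $B$ by $\tau$, breaking ties in a fixed way. Let $I_x$ consist of $x$ and its predecessors in $B\cap\mathcal N_2(x)$. With $\beta=\epsilon^{-1}\log(L/\kappa)$, define for any function $g$
$$
a_x(g)=e^{\beta(g(x)-y-2\epsilon)},\qquad
\omega_x(g)=\frac{a_x(g)}{1+\sum_{x'\in I_x}a_{x'}(g)},\qquad
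\Omega(g)=\sum_{x\in B}\omega_x(g).
$$
On the event in (15), $\Omega(f)\ge\sum_Ba_x/(1+\sum_Ba_x)\ge1/2$. It remains to show that $\mathbb E\Omega(f)\le\delta/2$.

*Replacing $f$ by an independent copy.* Let $f'$ be built from an independent copy $Z'$ of $Z$. Fix $x$, and stop the sequential run after $\min\{\tau(x)-1,n\}$ probes. This is a stopping time, and the observations determine both the event $x\in B$ and the set $I_x$.

Let $V$ be the span observed so far, and build $f''$ from $P_VZ'+(I-P_V)Z$. Given the observations, $f''$ has the prior law, as does $f'$. Every $x'\in\mathcal N_2(x)$ has $\|P_Vk_{x'}\|\le\eta$. By (G3), $|f-f''|\le1/\beta$ throughout $\mathcal N_2(x)$, except with probability $4Le^{-1/(8\beta^2\eta^2)}$. When this bound holds, $\omega_x(f)\le e^2\omega_x(f'')$. Summing over $x$ and using $\omega_x\le1$,
$$
\mathbb E\Omega(f)\le e^2\,\mathbb E\Omega(f')+4L^2e^{-1/(8\beta^2\eta^2)}.\tag{16}
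$$

*Bounding $\mathbb E\Omega(f')$.* Condition on the ordered set $B$, which is independent of $f'$. Call $x\in B$ *high* if $f'(x)\ge y+\epsilon$. The other points contribute at most $Le^{-\beta\epsilon}=\kappa$.

Put $J=\lceil4\epsilon^{-2}\log(L/\kappa)\rceil$, and take $2\eta\le1/J$. The average of $f'$ over $J$ points of $B$, no two of them near, has variance at most $2/J$. The maximum of all such averages is at most $\max_Bf'$. By (14) and (G2), the probability that there are $J$ such high points is at most $e^{-J\epsilon^2/4}\le\kappa/L$. Since $\Omega\le L$, this event contributes at most $\kappa$.

Outside this event, take a maximal family of high points with no two near. Assign each high point to a member of the family that it is near. This gives fewer than $J$ groups, and any two points $x,x'$ in a group satisfy $x'\in\mathcal N_2(x)$. The inequality $a/(b+a)\le\log(b+a)-\log b$ shows, by telescoping, that each group contributes at most
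$$
\log\Big(1+\sum_Ba_x(f')\Big)\le\log(1+L)+\beta\,(\max\nolimits_Bf'-y)_+ .
$$
There are no groups unless $\max_Bf'\ge y$. Also, (14) and (G2) give $\mathbb E(\max_Bf'-y)_+\le2\kappa$. Consequently,
$$
\mathbb E\Omega(f')\le\kappa\,\{2+J\log(1+L)+2J\beta\}.
$$

The expression in braces is polynomial in $m$, $1/\epsilon$ and $\log(1/\kappa)$. A small $\kappa$, followed by a small $\eta$, therefore makes (16) at most $\delta/2$. This proves (15), and hence (13). ∎

### A.5 Proof of Theorem 4

Each $g_u$ has the expansion
$$
g_u(z)=(1+\theta)^{-q/2}\sum_{E\subset[q]}\theta^{|E|/2}\xi_{u,E}\prod_{i\in E}z_i
$$
with independent standard Gaussian coefficients. Put
$$
a=(1+\theta)^{-q/2}q\sqrt{2\theta/\pi}\ \ge\ \frac{\sqrt q}{4h}.
$$

*With $h$ batches.* Consider the linear procedure that, in round $j$, observes the $q$ coefficients $\xi_{u,\{i\}}$ of the current prefix $u$ and takes their signs as $x^j$. Each summand of (2) then has expectation $a$. Lemma 2, with $\eta=1/(h\sqrt{2hq})$, gives $\mathcal V_h(n)\ge\sqrt h\,a-1$ for some $n\le(hq)^C$.

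*With $h-1$ batches.* The terms of $g_u$ with $|E|\ge2$ have total variance at most $(1+\theta)^{-q}(q\theta)^2$. By (G1),
$$
w:=\mathbb E\max g_u\le a\big(1+\sqrt{\pi q\theta\log2}\big)\le a\Big(1+\frac1{2h}\Big).
$$

Regard the recommendation as batch number $h$. Call a prefix $u$ *new* in the first batch that contains a point extending it. When that batch is chosen, $g_u$ still has its prior law.

Let $Y_1$ be the maximum of $\max g_u-w$ over all prefixes of length less than $h$ that occur. Let $Y_2$ be the maximum of $g_u(z)$ over the pairs for which $uz$ is a prefix of a point in the batch where $u$ is new. Index these variables by a query and a layer, using zero where there is no new prefix. There are at most $h(N+1)$ indices. By (G2), each variable has moment generating function at most $e^{\lambda^2/2}$. Thus (G1) gives
$$
\mathbb EY_1,\ \mathbb EY_2\le\sqrt{2\log(h(N+1))}\le\frac{\sqrt q}{16h^2}.
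$$

For $0\le j\le h$, let $b_j$ be the batch in which $\hat x^1\cdots\hat x^j$ is new. Then $1\le b_0\le\dots\le b_h\le h$, so $b_{j-1}=b_j$ for some $j$. The $j$th summand of (2) at $\hat x$ is then at most $Y_2$, and each other summand is at most $w+Y_1$. Hence
$$
\sqrt h\,\mathbb Ef(\hat x)\le(h-1)w+\frac{\sqrt q}{16h}\le\Big(h-\frac12\Big)a+\frac{\sqrt q}{16h}\le ha-\frac{\sqrt q}{16h}.
$$
Combining the two bounds proves the theorem. ∎

### A.6 Proof of Theorem 5

Here $L=q^q$. Put $b=\sqrt{2\log L}$.

*The maximum.* A greedy choice gives at least $Le^{-O(\log^2q)}$ points with pairwise Hamming distances at least $2\log_2q$. Their correlations are at most $q^{-2}$. Slepian's comparison with equicorrelated variables gives $\mathbb E\max f\ge b-o(1)$.

*The spectrum.* For one variable, the average of $k_zk_z^T$ over its levels has a simple eigenvalue $\lambda_0=(q+1)/(2q)$. Its other eigenvalues equal $\lambda_1=1/(2q)$. Every $k_z$ has squared projection $\lambda_0$ on the first eigenvector.

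Consequently, $\Sigma=L^{-1}\sum_xk_xk_x^T$ has eigenvalues $\lambda(r)=\lambda_0^{q-r}\lambda_1^r$. Every $k_x$ has squared projection $\mathbb P(X=r)$ on the $r$th eigenspace, where $X\sim\operatorname{Bin}(q,1-\lambda_0)$. Extend $\lambda$ to real arguments, and put $a=-\log\lambda(q/2)$. Then
$$
\tfrac12\log L\le a=\big(\tfrac12+o(1)\big)\log L,\qquad-\log\lambda(q/2+s)=a+s\log(q+1).
$$

*A sequential procedure.* Let $U$ be the sum of the eigenspaces with $r\le q/2+2\sqrt q$. Since $\operatorname{tr}\Sigma=1$, we have $\log\dim U\le a+2\sqrt q\log(q+1)$. Hoeffding's inequality gives $\operatorname{dist}(k_x,U)^2\le e^{-8}$ for all $x$. By Lemma 1, $e^{a+O(\sqrt q\log q)}$ evaluations make every posterior standard deviation at most $1/20$.

Next evaluate the points whose posterior mean is at least $0.8b$, up to $\sqrt L$ of them, and recommend the best evaluated point. The expected number of qualifying points is at most $L^{0.36}$. By Markov's inequality, Gaussian tails and (G2), the following all hold with probability $1-O(L^{-c})$:

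- At most $\sqrt L$ points qualify.
- Every prediction error is at most $0.1b$.
- $\max f\ge0.9b$.

On this event the procedure finds the maximum. By the Cauchy–Schwarz inequality, the complementary event costs $o(1)$. Thus $\mathcal V(n)\ge b-o(1)$ for some $n$ with $\log n=a+O(\sqrt q\log q)$.

*A fixed design.* Put
$$
N=\big\lfloor\exp\{a+\tfrac18\sqrt q(\log q)^{3/2}\}\big\rfloor,\qquad r_*=\frac q2+\frac14\sqrt{q\log q}.
$$
Let $\Pi$ project onto the eigenspaces with $r>r_*$. By the Berry–Esseen theorem, $\zeta:=\|\Pi k_x\|^2=\mathbb P(X>r_*)=q^{-1/8+o(1)}$.

Let $P$ project onto the span of any design of at most $N$ points, and put $s(x)=\|(I-P)k_x\|$. Then
$$
\zeta=\langle k_x,\Pi k_x\rangle\le\|P\Pi k_x\|+s(x)\sqrt\zeta,
$$
while
$$
\frac1L\sum_x\|P\Pi k_x\|^2\le N\lambda(r_*)\le\exp\{-\tfrac18\sqrt q(\log q)^{3/2}\}.
$$
So at most $4\zeta^{-2}L\exp\{-\frac18\sqrt q(\log q)^{3/2}\}$ points have $s(x)\le\sqrt\zeta/2$. By (G1), the expected maximum of the posterior mean over these points is at most $b-c\log q$.

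At every other point, the posterior mean has variance at most $1-\zeta/4$. Its expected maximum over those points is at most $b\sqrt{1-\zeta/4}\le b-q^{1/4}$. By (G1) and (G2), taking the larger of the two maxima adds at most a constant. Averaging over randomized designs preserves the bound, so $\mathcal V_1(N)\le b-c\log q$.

Finally, $\log N-\log n=(\frac18+o(1))\sqrt q(\log q)^{3/2}$, and both logarithms have order $q\log q$. Hence $\sqrt{\log N}-\sqrt{\log n}\ge c\log q$. Since $m=q^2$, the theorem follows. ∎
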